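# QUASI-POLYNOMIAL LOWER AND UPPER BOUNDS FOR DETERMINISTIC DYNAMIC PROGRAMMING ON RECURSIVE ADDITIVE REWARD SYSTEMS

Claude

*Autonomous unpublished manuscript*

## 1. Introduction.

N. Furukawa and S. Iwamoto [6] justified the recurrence relations of dynamic programming (DP) for reward systems (RSs) which are recursive, monotone and Lipschitz. The relations solve an $N$-stage problem in $N$ steps. If the data are the same at every stage, however, the horizon occupies only $\log N$ digits of the problem, and one may hope to skip most of the steps. For deterministic problems with the additive, multiplicative, maximum or minimum RS this is done by repeated squaring. But the larger part of the classification in [6] consists of *recursive additive* RSs, whose objective function (OF) is

$$r_1+\beta_1r_2+\beta_1\beta_2r_3+\cdots+\beta_1\cdots\beta_{N-1}r_N+\beta_1\cdots\beta_N\,d(s_{N+1}). \tag{1.1}$$

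The reward $r_j$ and the accumulator $\beta_j$ both depend on the $j$-th state and action. Which of two blocks of actions is better now depends on the return that follows them, and the squaring argument fails.

The neighboring problems are well understood. C. H. Papadimitriou and J. N. Tsitsiklis [13] solved the deterministic additive problem by a fast parallel algorithm. There some optimal policy repeats one cycle, a *turnpike*, during all but polynomially many stages. The infinite-horizon deterministic version of (1.1), with accumulators less than one, is solvable in strongly polynomial time; see Post and Ye [14]. For stochastic problems with $N$ written in binary, Balaji et al. [1] proved that deciding the optimality of a first action is EXPTIME-complete. The results of Shapiro [15] and Tseng [16] help once the iteration has nearly converged, but it can take very long to settle even in deterministic problems [3]. For the deterministic $N$-stage problem (1.1) we know of no earlier superpolynomial lower bound valid for all algorithms, and of no earlier subexponential algorithm.

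In this paper we determine the cost of this problem up to a constant factor in the exponent, the lower bounds on time being conditional. We consider finite stationary deterministic problems with $n$ states and positive accumulators taking $k$ distinct values, and we put $\mu=\min(k,\log n)$.

(A) If an optimal sequence of actions is written as a list of blocks with repetition counts, then a total block length $k\,n^{O(\mu)}$ suffices for every $N$, and $n^{\Omega(\mu)}$ is sometimes necessary (Theorem 2.1 and Corollary 3.1). This is unconditional.

(B) For rational data with nonnegative rewards, the optimal return and a sequence of actions attaining it can be computed within relative error $2^{-b}$ in time $n^{O(\mu)}I^{O(1)}$. Here $I$ is the length of the data plus $b+\log N$ (Theorem 3.2).

(C) Under the Exponential Time Hypothesis, no algorithm approximates the return to this accuracy in time $I^{o(\log I)}$, or in time $f(k)I^{o(k)}$. Under the Strong Exponential Time Hypothesis, none does so in time $N^{1-\delta}I^{O(1)}$ with $\delta>0$. This holds even if all accumulators are less than one and $b=O(\log N)$ (Theorem 2.2).

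Under these hypotheses, therefore, the factor $N$ in the cost of the recurrence relations cannot be lowered to $N^{1-\delta}$ at a polynomial price. It can be removed at a quasi-polynomial price, and such a price is necessary.

Our starting point is the theory of parametric shortest paths, whose cost has $n^{\Theta(\log n)}$ linear pieces in the worst case. The upper bound is due to Gusfield [8] and the lower bound to Carstensen [2], with later proofs by Mulmuley and Shah [12] and by Gajjar and Radhakrishnan [7]. Foschini, Hershberger and Suri [5] carried both bounds over from sums to compositions of linear functions. These results concern paths of polynomial length and a parameter supplied from outside. Our problem has no parameter, and its paths may be exponentially long. For the lower bounds we let the accumulated return act as a clock which visits every piece in turn. For the upper bounds we show that an optimal sequence, however long, passes each breakpoint only polynomially often, and that the times of passage can be found without running through the stages.

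Section 2 contains the lower bounds and Section 3 the upper bounds. Section 4 applies them to particular RSs of [6], and Section 5 gives two small examples.

## 2. Lower bounds.

### 2.1. Notation and definitions.

Logarithms are to the base 2, and $[B]=\{0,1,\dots,B-1\}$. Constants in $O$ and $\Omega$ are absolute unless otherwise stated.

A DP consists of a set $S$ of $n\ge2$ states, nonempty finite action sets $A(s)$, a transition law $T(s,a)\in S$, rewards $r(s,a)$, accumulators $\beta(s,a)>0$ and a terminal reward $d(s)$. None of these depends on the stage. The OF is (1.1), which is that of [6, §4.5] with the translator absorbed into $r$ and $d$. Let $k$ be the number of distinct values of $\beta$, and let $\mu=\min(k,\log n)$. By [6, Theorem 2.2] the optimal returns satisfy

$$u^0=d,\qquad u^j(s)=\max_{a\in A(s)}\{r(s,a)+\beta(s,a)\,u^{j-1}(T(s,a))\}. \tag{2.1}$$

It is convenient to follow the direction in which returns are computed. We regard $e=(s,a)$ as an *arc from $T(s,a)$ to $s$* carrying the map $g_e(c)=r_e+\beta_ec$. For a walk $W=e_1e_2\cdots e_\ell$, of length $|W|=\ell$, we put

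$$W(c)=g_{e_\ell}(\cdots g_{e_2}(g_{e_1}(c))\cdots).$$

The *value* of a walk starting at $s_0$ is $W(d(s_0))$. Thus $u^j(s)$ is the greatest value of a walk of length $j$ ending at $s$. A walk attaining it is *optimal*; read backward, it is an optimal sequence of actions from $s$. A *factor* of a walk is a nonempty block of consecutive arcs. A walk is *closed* if it ends where it starts.

DEFINITION 2.1. The *turnpike length* $\tau(W)$ is the least value of $|C_1|+\cdots+|C_t|$ over all representations $W=C_1^{m_1}\cdots C_t^{m_t}$ as a concatenation of powers of walks. We denote by $\tau(n,k)$ the supremum of $\min\{\tau(W): W\text{ optimal}\}$ over all DPs with at most $n$ states and at most $k$ accumulator values, all $N$ and all $s$.

DEFINITION 2.2. In *Problem* (P) we are given a DP with rational data, $r\ge0$ and $d\ge0$, of binary length $L$, together with a state $s$ and positive integers $N,b$. We must find a floating-point number between $(1-2^{-b})u^N(s)$ and $u^N(s)$. The *size* of the problem is $I=L+b+\log N$.

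The following standard hypotheses go back to Impagliazzo and Paturi [10]. Here $v$ is the number of variables.

(ETH). There is $\gamma>0$ such that 3-SAT cannot be decided in time $O(2^{\gamma v})$.

(SETH). For every $\gamma<1$ there is $w$ such that $w$-SAT cannot be decided in time $O(2^{\gamma v})$.

By a *network* we mean an acyclic directed graph with specified entries and exits, in which each arc has a label $(X_e,Y_e)$. A *path* always runs from an entry to an exit. Let $X(P)$ and $Y(P)$ be the sums of the labels along $P$, and put

$$\Delta(P)=Y(P)-X(P)^2 .$$

### 2.2. Networks whose paths lie above a parabola.

Fix integers $m\ge1$ and $h\ge0$, and put

$$B_i=2^{h+m-i}\quad(0\le i\le m),\qquad \omega_m=1,\qquad \omega_{i-1}=32B_i\,\omega_i .$$

Then $\omega_0=M=2^v$, where

$$v=mh+m(m+9)/2. \tag{2.2}$$

For $|\delta|\le\omega_i/3$ we define a network $G_i(\delta)$ whose entries and exits are both numbered by $[B_i]$. The recursion with three copies and an adjustable coefficient follows the plan of [12] and [7]. The labels are chosen so that $\Delta$ becomes a variance. A variance is also used as a penalty in the planar gadget of [7].

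The network $G_0(\delta)$ has, for each $z\in[B_0]$, one arc from entry $z$ to exit $z$, labeled $(\delta z,\delta^2z^2)$. For $i\ge1$ put

$$\alpha=\tfrac32(\delta-\omega_i),\qquad \gamma=3\omega_i .$$

Then $\omega_i\le|\alpha|\le2\omega_i$ and $\gamma\le\omega_{i-1}/3$. Take copies of $G_{i-1}(\alpha)$, $G_{i-1}(\gamma)$ and $G_{i-1}(\alpha)$, in this order, and divide all their labels by 3. Connect them as follows.

* Join exit $z$ of the first copy to entry $z'$ of the second whenever $z'-z\in[B_i]$, with the label $(0,-(\alpha z-\gamma z')^2/9)$. We say that this arc has *level* $i$ and *digit* $z'-z$.
* Join every exit $z'$ of the second copy to every entry $z''$ of the third, with the label $(0,-(\gamma z'-\alpha z'')^2/9)$.

The entries of $G_i(\delta)$ are those of the first copy with numbers in $[B_i]$. Its exits are those of the third copy with numbers in $[B_i]$. Every path has $2\cdot3^i-1$ arcs, and the network has at most $2\cdot3^iB_0^2$ arcs.

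LEMMA 2.1. *For each $z\in[B_i]$ and $j=(j_1,\dots,j_i)\in[B_1]\times\cdots\times[B_i]$, the network $G_i(\delta)$ has a path $P(z,j)$ from entry $z$ to exit $z$, all of whose arcs of level $l$ have digit $j_l$ $(1\le l\le i)$, such that*

$$X(P(z,j))=\delta z+\sum_{l=1}^i j_l\omega_l,\qquad \Delta(P(z,j))=0 .$$

*Every other path $P$ has $\Delta(P)\ge\omega_i^2/9$.*

PROOF. We call the paths $P(z,j)$ *regular*, and use induction on $i$. The case $i=0$ is clear.

For $i\ge1$ a path $P$ consists of paths $P_1,P_2,P_3$ in the three copies and two connecting arcs. Let $X_l,\Delta_l$ be the quantities belonging to $P_l$ before the division by 3. Let $E$ be the sum of the two squares occurring in the connecting labels. Then $X(P)=(X_1+X_2+X_3)/3$ and

$$9\Delta(P)=3(\Delta_1+\Delta_2+\Delta_3)+(X_1-X_2)^2+(X_2-X_3)^2+(X_1-X_3)^2-E. \tag{2.3}$$

Put $K=B_i\omega_i$, so that $\omega_{i-1}=32K$. For $z,z'\in[B_{i-1}]=[2B_i]$ we have $|\alpha z-\gamma z'|\le10K$. Hence $E\le200K^2$.

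If some $P_l$ is not regular, then (2.3) gives $9\Delta(P)\ge(32K)^2/3-200K^2\ge\omega_i^2$.

Suppose that all three are regular, with entries $z_1,z_2,z_3$. Different digit vectors give different sums $\sum_{l<i}j_l\omega_l$, and these sums are multiples of $32K$. So if the three vectors are not all equal, then $|X_1-X_2|$ or $|X_2-X_3|$ is at least $22K$. In that case $9\Delta(P)\ge284K^2\ge\omega_i^2$.

If the three vectors are equal, then $E=(X_1-X_2)^2+(X_2-X_3)^2$, and (2.3) becomes

$$9\Delta(P)=\alpha^2(z_1-z_3)^2 .$$

This is at least $\omega_i^2$ unless $z_3=z_1$. In the remaining case write $z_1=z_3=z$ and $z_2=z+j_i$. Every pair $z,j_i\in[B_i]$ occurs, because $z+j_i<B_{i-1}$. We have $\Delta(P)=0$ and

$$X(P)=\sum_{l<i}j_l\omega_l+\frac{2\alpha z+\gamma(z+j_i)}3=\delta z+\sum_{l\le i}j_l\omega_l .$$

These are the regular paths of $G_i(\delta)$. □

Let $\varphi$ be a formula in conjunctive normal form with $v$ variables and $J\ge0$ clauses. We identify an assignment with the integer $x\in[M]$ having these binary digits. Put $\chi(x)=1$ if $x$ falsifies $\varphi$, and $\chi(x)=0$ otherwise.

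LEMMA 2.2. *In time $(J+1)^{O(1)}2^{O(m+h)}$ one can construct a network with one entry, one exit and at most $(J+1)2^{O(m+h)}$ arcs, which has the following properties.*

(a) *Every vertex lies on a path, and all paths have length $\Lambda=2\cdot3^m(m+9)2^{m+h}$.*

(b) *The labels are rationals with $O(v)$ digits, and $X_e$ takes at most $2m+19$ values.*

(c) *For every $x\in[M]$,*

$$\max_P\{2xX(P)-Y(P)\}=x^2+\chi(x)/20 ,$$

*and $2xX(P)-Y(P)\le x^2-1/20$ whenever $X(P)\ne x$.*

PROOF. Every $x\in[M]$ has a unique expression

$$x=\sum_{i=1}^m(o_iB_i+j_i)\,\omega_i,\qquad o_i\in[32],\quad j_i\in[B_i],$$

and the binary digits of $x$ are those of $o_1,j_1,\dots,o_m,j_m$. We call $o=\sum o_iB_i\omega_i$ the *offset* of $x$.

For each of the $32^m$ offsets take a copy of $G_m(0)$, keeping only entry 0 and exit 0. Replace each label by $(X_e,Y_e+2oX_e)$, and prefix an arc labeled $(o,o^2)$. This adds $o$ to $X(P)$ and leaves $\Delta(P)$ unchanged. Each $x\in[M]$ is now equal to $X(P)$ for a regular path in one of these copies.

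Next, for each clause and each offset whose digits $o_1,\dots,o_m$ satisfy no literal of the clause, take one more copy of the network for that offset. For each $i$, remove from it the arcs of level $i$ whose digit, read as $j_i$, satisfies a literal of the clause. The regular path with $X(P)=x$ survives exactly when $x$ falsifies the clause. In these additional copies lower the $Y$-label of the first arc by $1/20$.

Identify the entries of all copies, and likewise the exits, and discard the vertices lying on no path. We have

$$2xX(P)-Y(P)=x^2-(x-X(P))^2-\Delta(P).$$

For a regular path $X(P)$ is an integer, and $\Delta(P)$ is $0$ in the original copies and $-1/20$ in the additional ones. For any other path $\Delta(P)\ge1/9-1/20>1/20$. This proves (c).

The coefficients occurring at depth $l$ of the recursion for $G_m(0)$ lie in $2^{-l}\mathbb Z$. Hence the labels have $O(v)$ digits, and each $6^mX_e$ is an integer. With $D=2^{m+h}$ we have $6^m\le D^3$ and $M\le D^{m+4}$, so that

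$$|6^mX_e|\le 6^mMB_0\le D^{m+8}.$$

By expansion in base $D$, the number $X_e$ is a sum of exactly $(m+9)D$ terms, each equal to $0$ or to $\pm D^l/6^m$ with $0\le l\le m+8$. Replace each arc by a chain having these terms as its $X$-labels. Put $Y_e$ on the first arc of the chain and zero on the others. This preserves (c) and gives (a) and (b). □

### 2.3. The return as a clock.

We now pass from sums to compositions by means of maps close to the identity, as in [5]. We add a drift and close the network into a loop, so that the return itself runs through all values of $x$.

LEMMA 2.3. *From the network of Lemma 2.2 one can construct, within the same time bound, a DP with the same arcs, a state $s^*$, and rationals $U$ and $\varepsilon>0$ with the following properties. All numbers have $O(v)$ digits, and*

$$r\ge\frac1{2\Lambda},\qquad 0<\beta<1,\qquad d=0,\qquad k\le2m+19 .$$

*For $N=\Lambda M$ and $Z=\sum_x\chi(x)$ we have $u^N(s^*)\le2M$ and*

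$$|u^N(s^*)-U-\varepsilon Z/20|\le\varepsilon/1000. \tag{2.4}$$

*Every optimal walk of length $N$ ending at $s^*$ has at least $M$ distinct factors of length $\Lambda$.*

PROOF. Identify the entry with the exit and call this vertex $s^*$. The vertices are the states. Each has an incoming arc, that is, an action. Let $p_e\in[\Lambda]$ be the number of arcs preceding $e$ on a path; it is well defined by (a). Choose an integer $H=2^{O(v)}$ exceeding all $|X_e|$ and $|Y_e|$, and put

$$\varepsilon=\frac1{16000\,H^2MN^2},\qquad g_e(c)=c+\frac1\Lambda-\varepsilon\Big\{2(H-X_e)\Big(c-\frac{p_e}\Lambda\Big)+Y_e\Big\}. \tag{2.5}$$

Then $\beta_e=1-2\varepsilon(H-X_e)$ lies strictly between $1-4\varepsilon H$ and $1$. Also $r_e\ge1/\Lambda-\varepsilon H\ge1/(2\Lambda)$.

The walks of length $N$ ending at $s^*$ are the concatenations $P_0P_1\cdots P_{M-1}$ of arbitrary paths. Write the return after $l$ arcs as $l/\Lambda+y_l$, so that $y_0=0$. If the next arc $e$ belongs to $P_x$, then $l=x\Lambda+p_e$, and (2.5) gives

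$$y_{l+1}=\beta_ey_l+\varepsilon\xi_l,\qquad \xi_l=2(X_e-H)x-Y_e,\qquad|\xi_l|\le4HM .$$

A product of at most $N$ accumulators lies between $1-4\varepsilon HN$ and $1$. Therefore $|y_N|\le4\varepsilon HMN\le1$, and

$$\Big|y_N-\varepsilon\sum_l\xi_l\Big|\le16\varepsilon^2H^2MN^2=\varepsilon/1000 .$$

Thus the value of the walk is at most $2M$, and it differs by at most $\varepsilon/1000$ from

$$M+\varepsilon\sum_{x\in[M]}\{2xX(P_x)-Y(P_x)-2\Lambda Hx\}.$$

The paths $P_x$ can be chosen independently. So (2.4) follows from Lemma 2.2 (c), with

$$U=M+\varepsilon\sum_{x\in[M]}(x^2-2\Lambda Hx),$$

a sum which has a closed form. If $X(P_x)\ne x$, a change of $P_x$ gains at least $\varepsilon/20-2\varepsilon/1000>0$. Hence an optimal walk has $X(P_x)=x$ for all $x$, and its factors $P_x$ are distinct. □

THEOREM 2.1 (*Many Turnpikes*). *There is $c>0$ such that $\tau(n,k)\ge n^{c\min(k,\log n)}$ for all $n\ge2$ and $k\ge1$.*

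PROOF. Let $W=C_1^{m_1}\cdots C_t^{m_t}$. At most $|C_i|$ distinct factors of length $\Lambda$ lie inside the $i$-th power, and at most $\Lambda-1$ begin in it and end beyond it. Hence $W$ has at most $\Lambda\,\tau(W)$ distinct factors of length $\Lambda$.

Apply Lemma 2.3 with $J=0$ and $m\ge2$. Every optimal walk of length $N$ ending at $s^*$ then satisfies

$$\tau(W)\ge M/\Lambda\ge2^{(m-1)h}.$$

The DP has at most $2^{c_0(m+h)}$ states, for an absolute constant $c_0\ge2$.

Given $n$ and $k$, put $\mu=\min(k,\log n)$, $m=\lfloor\mu/(2c_0)\rfloor$ and $h=\lfloor(\log n)/(2c_0)\rfloor$. If $\mu$ exceeds a suitable constant $\mu_0$, then $m\ge2$, there are at most $n$ states, $2m+19\le k$, and $(m-1)h=\Omega(\mu\log n)$. If $\mu\le\mu_0$, a single cycle of $n$ arcs shows that $\tau(n,k)\ge n\ge n^{\mu/\mu_0}$. □

THEOREM 2.2 (*Cost of the Horizon*). *The following hold for Problem* (P), *even when it is restricted to $r>0$, $0<\beta<1$, $d=0$ and $b=O(\log N)$.*

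(i) *Under* (ETH) *it cannot be solved in time $I^{o(\log I)}$.*

(ii) *Under* (ETH) *it cannot be solved in time $f(k)I^{o(k)}$, for any function $f$.*

(iii) *Under* (SETH) *it cannot be solved in time $O(N^{1-\delta}I^{C})$, for any constants $\delta>0$ and $C$.*

PROOF. In Lemma 2.3 choose $b=O(v)$ with $2^{-b}\cdot2M\le\varepsilon/1000$. Since $N\ge2^v$, we have $b=O(\log N)$. By (2.4) a solution of (P) determines the integer $Z$. The formula is satisfiable exactly when $Z<M$.

Let a formula with $v_0$ variables and clauses of bounded width be given. After removal of repeated clauses, $J$ is bounded by a polynomial in $v_0$. We choose $m,h$ so that $v\ge v_0$ in (2.2), and add unused variables. Both $I$ and the time of the construction are at most $2^{O(m+h)}$ times a polynomial in $v_0$.

For (i) take $h=0$ and $m=\lceil\sqrt{2v_0}\,\rceil$. Then $I\le2^{O(\sqrt{v_0})}$, and 3-SAT would be decided in time $2^{o(v_0)}$.

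For (ii) and (iii) fix a large $m$ and take $h=\lceil v_0/m\rceil$. Up to factors depending only on $m$ and the clause width, we have

$$I\le2^{O(v_0/m)},\qquad N\le2^{v_0+O(v_0/m)},$$

where the constants in the exponents are absolute. Also $k\le2m+19$. An algorithm as in (ii) would decide 3-SAT in time $O(2^{\gamma_mv_0})$, where $\gamma_m\to0$ as $m\to\infty$. In (iii) we may assume $\delta<1$. Such an algorithm would decide $w$-SAT for every $w$ in time $O(2^{(1-\delta/2)v_0})$, once $m$ is large in terms of $\delta$ and $C$. □

REMARK 1. The same three bounds apply to finding an optimal first action, if a nonzero terminal reward is allowed. Put $\theta=U+\varepsilon(M-\frac12)/20$. Add an absorbing state with terminal reward $\theta$ and map $c\mapsto(\theta+c)/2$. Add an initial state with two actions having the same map, one leading to the absorbing state and one to $s^*$. In the $(N+1)$-stage problem the former is optimal exactly when $\varphi$ is satisfiable.

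## 3. Upper bounds.

### 3.1. Notation and definitions.

In §3.1 and §3.2, except in Lemma 3.1 and Corollary 3.1, the maps $g_e$ may be arbitrary strictly increasing functions on $\mathbb R$. That is, we allow any stationary recursive RS which is strictly monotone in the sense of [6]. Put $\nu=n^3$.

Fix a linear order on the arcs. Among the walks of length $\ell$ from $s$ to $s'$ which maximize $W(x)$, let $P(s,s',\ell;x)$ be the lexicographically first, provided that such walks exist. Let $\mathcal P$ be the set of all these walks with $1\le\ell\le2\nu$ and $x\in\mathbb R$.

DEFINITION 3.1. A finite set $\Theta\subset\mathbb R$ is a *switching set* if each $P(s,s',\ell;\cdot)$ with $\ell\le2\nu$ is constant on every component of $\mathbb R\setminus\Theta$.

The next lemma is Gusfield's halving argument [8], in the form for compositions found in [5], together with a count of slopes.

LEMMA 3.1. *A recursive additive DP has a switching set $\Theta$ with $|\Theta|+|\mathcal P|\le k\,n^{O(\mu)}$. For rational data, $\Theta$ and $\mathcal P$ can be computed in time $n^{O(\mu)}L^{O(1)}$, and the points of $\Theta$ have $L^{O(1)}$ digits.*

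PROOF. Let $F_{s,s',\ell}(x)$ be the maximum of $W(x)$ over the walks of length $\ell$ from $s$ to $s'$. It is increasing, convex and piecewise linear. Let $\phi(\ell)$ be the greatest number of pieces for lengths at most $\ell$.

Each slope is a product of at most $\ell$ accumulators, so $\phi(\ell)\le(\ell+1)^k$. Also $\phi(1)\le k$. Splitting a walk in the middle expresses $F$ as a maximum of at most $n$ compositions of two such functions. For increasing convex functions the number of pieces is subadditive under composition and under maximum. Hence $\phi(2\ell)\le2n\,\phi(\ell)$. The two estimates give $\phi(2\nu)\le k\,n^{O(\mu)}$.

Let $\Theta$ consist of all breakpoints for $\ell\le2\nu$. In the interior of a piece, the maximizing walks are exactly those whose affine map agrees with that piece. So $\Theta$ is a switching set, and $|\mathcal P|\le2\nu n^2(2|\Theta|+1)$.

The functions $F$ are computed by induction on $\ell$ as upper envelopes of lines. The coefficients have $L^{O(1)}$ digits, since $n\le L$. For a given $x$ the walk $P(s,s',\ell;x)$ is found arc by arc, by taking the first arc after which the maximum is still attainable. It is enough to do this for each point of $\Theta$ and for one point of each complementary interval. □

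From now on let a switching set $\Theta$, a horizon $N>2\nu$ and a final state be given, and put $N'=N-2\nu$. Let $W^*=e_1\cdots e_N$ be the lexicographically first optimal walk. We call $0,1,\dots,N$ *times*, and denote by $s_j$ and $x_j$ the state and the return after $j$ arcs. Write $W^*[i,j]=e_{i+1}\cdots e_j$.

By strict monotonicity, improving a factor improves the whole walk. This is the principle of optimality in the strong sense of [6]. Together with the lexicographic rule it gives

$$W^*[i,j]=P(s_i,s_j,j-i;x_i)\qquad(0\le i<j\le N). \tag{3.1}$$

### 3.2. A principle of optimality across horizons.

The usual principle compares $W^*[0,j]$ with walks of the same length $j$. We shall need to compare it with walks of other lengths. The exchange of cycles modulo $p$ used below is familiar from the additive case [9].

LEMMA 3.2. *There are $p\in\{1,\dots,n\}$ and $\sigma\in\{1,-1\}$ such that*

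$$u^{j'}(s_j)\le x_j\quad\text{whenever}\quad 0\le j,j'\le N',\quad j'\equiv j \pmod p,\quad\sigma j'\le\sigma j. \tag{3.2}$$

PROOF. Call a closed factor $W^*[i,i']$ *falling* if $x_{i'}<x_i$. Call a time $i$ *rising* if some closed walk $C$ at $s_i$, with $1\le|C|\le n$, satisfies $C(x_i)\ge x_i$. Here $C$ need not occur in $W^*$. We begin with three observations.

(a) Suppose that all closed factors of $W^*[i,i']$ are falling, and that $V$ arises from it by successive deletions of closed factors. Then $V(x_i)\ge x_{i'}$, strictly if anything was deleted. Indeed, $V$ is a walk from $s_i$ to $s_{i'}$, so every maximal block of deleted arcs is a closed factor of the original. Skipping such a block raises the return, and the remaining maps are strictly increasing.

(b) If a closed factor $W^*[i,i']$ is not falling, then some time in $[i,i')$ is rising. To see this, pass to a shortest non-falling closed factor inside it, denoted again by $W^*[i,i']$. Delete closed factors from $W^*[i,i'-1]$ until no state is repeated, and append $e_{i'}$. By (a) the resulting closed walk $C$ satisfies $C(x_i)\ge x_{i'}\ge x_i$, and $|C|\le n$.

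(c) A walk of length at least $np$ contains disjoint closed factors whose total length is a positive multiple of $p$ not exceeding $np$. Indeed, each of its first $p$ blocks of $n$ arcs contains a closed factor, and among $p$ integers some nonempty subfamily has sum divisible by $p$.

*Case 1: there is a rising time.* Let $i$ be the last one and $C$ the corresponding closed walk. Put $p=|C|$ and $\sigma=1$. Inserting copies of $C$ at time $i$ leaves the return at least $x_i$. By (b), all closed factors beginning after time $i$ are falling.

If $N-i-1\ge np$, then by (c) we could delete a positive multiple of $p$ arcs from $W^*[i+1,N]$, and restore the length with copies of $C$. By (a) this would improve $W^*$. Hence $i\ge N-np\ge N'$.

Now suppose that $j'\le j\le N'$, $j'\equiv j$ and $u^{j'}(s_j)>x_j$. Replace $W^*[0,j]$ by an optimal walk of length $j'$ ending at $s_j$, and insert $(j-j')/p$ copies of $C$ at the former time $i$. The return there exceeds $x_i$ before the copies, and hence also after them. We obtain a better walk of length $N$, a contradiction.

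*Case 2: there is no rising time.* By (b) all closed factors are falling. The last $\nu$ arcs contain $n^2$ disjoint closed factors of length at most $n$. Among them are $n$ of a common length $p$, which we keep in reserve. Put $\sigma=-1$.

Suppose that $j\le j'\le N'$, $j'\equiv j$ and $u^{j'}(s_j)>x_j$. We delete exactly $j'-j$ arcs from $W^*[j,N]$. As long as at least $np$ arcs remain to be deleted, we apply (c) to what is left of $W^*[j,N']$. This is possible because its length is at least the number of arcs still to be deleted. The final remainder is a multiple of $p$ less than $np$, and we take it from the reserve.

By (a) the resulting walk $V$ satisfies $V(x_j)\ge x_N$. An optimal walk of length $j'$ ending at $s_j$, followed by $V$, is then better than $W^*$, a contradiction. □

Put two times in $[0,N']$ into the same *class* if they have the same state and are congruent modulo $p$. There are at most $n^2$ classes. Since $x_{j'}\le u^{j'}(s_{j'})$, Lemma 3.2 shows that within a class $x_j$ is a nondecreasing function of $\sigma j$.

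DEFINITION 3.2. A *crossing* is a pair $j<j'$ of consecutive members of one class such that $j'-j\le\nu$, $x_j\ne x_{j'}$, and the closed interval between $x_j$ and $x_{j'}$ meets $\Theta$.

By this monotonicity, a point of $\Theta$ accounts for at most two crossings in each class. Hence there are at most $2n^2|\Theta|$ crossings, whatever $N$ may be. Between crossings the walk is periodic, by an argument of the kind used in [11] and [4].

LEMMA 3.3. *Let $0\le t$ and $t+\nu<t'\le N'$, and suppose that there is no crossing with $t\le j<j'<t'$. Then for some $i\in[t,t+\nu]$ the walk $W^*[i,t']$ is a power of a closed walk $C\in\mathcal P$, where $|C|\le\nu$ and $p$ divides $|C|$.*

PROOF. Let $t\le i$ and $i+\nu<t'$. Some class contains at least $n+1$ of the times $i,\dots,i+\nu$. As there is no crossing among them, their returns are all equal or all lie in one component of $\mathbb R\setminus\Theta$. Two of these times, $j<j'$, satisfy $s_{j+2\nu}=s_{j'+2\nu}$. By (3.1),

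$$W^*[j,j+2\nu]=W^*[j',j'+2\nu].$$

Put $q_i=j'-j$. Then $q_i\le\nu$, $p$ divides $q_i$, and

$$e_l=e_{l-q_i}\qquad\text{for}\quad i+\nu<l\le i+2\nu+1. \tag{3.3}$$

Let $q=q_t$. We show by induction that $e_l=e_{l-q}$ for $t+\nu<l\le t'$. For $l\le t+2\nu+1$ this is (3.3). For larger $l$ take $i=l-2\nu-1$. Then (3.3) applies to both $l$ and $l-q$, and the induction hypothesis applies to $l-q_i$. Therefore

$$e_l=e_{l-q_i}=e_{l-q_i-q}=e_{l-q}.$$

Finally choose $i\equiv t'\pmod q$ with $t+\nu-q<i\le t+\nu$, and let $C=W^*[i,i+q]$. It is closed because $e_{i+q}=e_i$, and it belongs to $\mathcal P$ by (3.1). The walk $W^*[i,t']$ is a power of it. □

Put $t_0=0$. Given $t_l$, let $t_{l+1}$ be the least $j'$ occurring in a crossing $(j,j')$ with $j\ge t_l$. If there is no such crossing, put $t_{l+1}=N'$ and stop. We obtain

$$0=t_0\le t_1\le\cdots\le t_R=N',\qquad R\le2n^2|\Theta|+1. \tag{3.4}$$

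THEOREM 3.1 (*Turnpike Theorem*). *Let a finite stationary deterministic DP with $n$ states have a strictly monotone recursive RS with a finite switching set $\Theta$. Then for every $N$ and $s$ there is an optimal walk $W^*$ with*

$$\tau(W^*)\le4n^3(n^2|\Theta|+1).$$

PROOF. We may assume $N>2\nu$. By Lemma 3.3 each $W^*[t_l,t_{l+1}]$ consists of at most $\nu$ arcs, possibly followed by a power of a walk of length at most $\nu$. Counting also the last $2\nu$ arcs, we get $\tau(W^*)\le2\nu(R+1)$. □

COROLLARY 3.1. *For recursive additive RSs, $\tau(n,k)\le k\,n^{O(\min(k,\log n))}$. In particular, $\tau(n,k)=n^{\Theta(\min(k,\log n))}$ for $1\le k\le n$.*

PROOF. Combine Theorem 3.1 with Lemma 3.1 and Theorem 2.1. □

### 3.3. Computation of the optimal return.

We return to recursive additive RSs. It remains to locate the times (3.4) without knowing $W^*$.

THEOREM 3.2. *Problem* (P) *can be solved in time $n^{O(\mu)}I^{O(1)}$ on a Turing machine. Within the same time one can find a walk of length $N$ ending at $s$, written as a concatenation of powers, whose value is at least $(1-2^{-b})u^N(s)$.*

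PROOF. If $N\le2\nu$ we use (2.1). Otherwise we compute $\Theta$ and $\mathcal P$ by Lemma 3.1 and proceed in four steps.

*Step 1: thresholds with a margin.* Let $\beta_C$ denote the slope of the map of $C$. Compute a rational $\kappa\in(0,1]$ with $L^{O(1)}$ digits such that $|\theta|\le1/\kappa$ for all $\theta\in\Theta$, and

$$|C(\theta)-\theta|\ge4\kappa(1+\beta_C)\qquad\text{whenever }C\in\mathcal P,\ \theta\in\Theta,\ C(\theta)\ne\theta .$$

Put $\eta=\min(\kappa^2/4,\,2^{-b})$ and $\Theta'=\Theta\cup(\Theta-2\kappa)$. We claim that if $x^-<x^+$ are the two returns of a crossing $(j,j')$, then

$$x^-\le\theta'<(1-\eta)^2x^+\qquad\text{for some }\theta'\in\Theta'. \tag{3.5}$$

Take $\theta\in\Theta\cap[x^-,x^+]$, and let $C=W^*[j,j']\in\mathcal P$. If $C(\theta)=\theta$, then $x_{j'}-\theta=\beta_C(x_j-\theta)$. As $\theta$ lies between the two returns, both would equal $\theta$, which is excluded. Hence

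$$4\kappa(1+\beta_C)\le|C(\theta)-C(x_j)|+|x_{j'}-\theta|\le(1+\beta_C)(x^+-x^-).$$

So $x^+-x^-\ge4\kappa$, and one of $\theta'=\theta$ and $\theta'=\theta-2\kappa$ satisfies $x^-\le\theta'$ and $z:=\theta'+2\kappa\le x^+$. If $z\le0$, then (3.5) holds because $x^+\ge0$. Otherwise $0<z\le3/\kappa$, and

$$(1-\eta)^2x^+\ge z-2\eta z\ge z-\tfrac32\kappa>\theta' .$$

*Step 2: recurrence on a sparse set of times.* Let $Q$ be a set of times containing $0$. A *$Q$-walk* is a concatenation of powers of members of $\mathcal P$, each power beginning and ending at a time in $Q$. For $j\in Q$ and any state $s'$, let $w(j,s')$ be the greatest value of a $Q$-walk of length $j$ ending at $s'$. Pairs with no such walk are omitted. Then $w(0,\cdot)=d$ and

$$w(j,s')=\max C^m(w(i,s'')). \tag{3.6}$$

The maximum is over $i\in Q$ with $i<j$, states $s''$, and $C\in\mathcal P$ from $s''$ to $s'$ with $m|C|=j-i$, where $m=1$ unless $C$ is closed.

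We compute the affine map of $C^m$ by repeated squaring. We use floating-point numbers, and round every input and operation downward with relative error at most $\zeta=\eta/(3N+1)$. All nonzero numbers lie between $2^{-O(NL)}$ and $2^{O(NL)}$, so mantissas and exponents have $I^{O(1)}$ digits.

Only nonnegative numbers are added and multiplied. A composition adds the error exponents of its two parts and introduces at most two further roundings. By induction, the coefficients of a walk of length $\ell$ therefore lose at most a factor $(1-\zeta)^{3\ell-2}$, and $w(j,s')$ loses at most a factor $(1-\zeta)^{3j+1}$. Thus in time polynomial in $|Q|$, $|\mathcal P|$ and $I$ we obtain numbers with

$$(1-\eta)\,w(j,s')\le\tilde w(j,s')\le u^j(s'). \tag{3.7}$$

Recording the maximizers gives a walk of value at least $\tilde w(j,s')$.

*Step 3: enlarging the set.* Suppose for the moment that $p$ and $\sigma$ of Lemma 3.2 are known. Fix a state $s'$, a residue $\rho$ modulo $p$, and $\theta'\in\Theta'$. For every $i\in Q$ with $i\le N'$ and $i\equiv\rho$, and every closed $C\in\mathcal P$ at $s'$ whose length is divisible by $p$, consider

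$$y_m=C^m(\tilde w(i,s')),\qquad 0\le m\le(N'-i)/|C| .$$

This sequence is monotone, being an orbit of an increasing map. Also $y_m\le u^{i+m|C|}(s')$. For any $m$ we can compute $\tilde y_m\in[(1-\eta)y_m,\,y_m]$. Call $m$ *accepted* if $\tilde y_m>\theta'$, and *safe* if $(1-\eta)y_m>\theta'$. Safe indices are accepted, and they form an initial or a final segment.

Order the indices by $\sigma m$. If the first is accepted, return it. If neither end is accepted, there is no safe index, and we return nothing. Otherwise find by bisection an accepted index whose predecessor is not accepted, and return it. In this last case the safe indices form a final segment which excludes the predecessor. So whenever a safe index exists, we return an accepted index which is not later, in this order, than any safe one.

Among the times $i+m|C|$ returned for all pairs $(i,C)$, if there are any, let $\hat\jmath$ minimize $\sigma\hat\jmath$. An *enlargement* of $Q$ consists in computing $\hat\jmath$ for every triple $(s',\rho,\theta')$, and then adding all the intervals of times $[\hat\jmath,\hat\jmath+2\nu]$ to $Q$. It adds at most $2n^2|\Theta|(2\nu+1)$ times.

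*Step 4: correctness.* Start with $Q=[0,\nu]\cup[N',N]$. We claim that for $l<R$, after $l$ enlargements,

$$Q\supset[t_0,t_0+\nu]\cup\cdots\cup[t_l,t_l+\nu]. \tag{3.8}$$

This is true for $l=0$. Assume it for $l$, and let $l+1<R$, so that $t_{l+1}=j'$ for a crossing $(j,j')$ with $j\ge t_l$. Single arcs of $W^*$ belong to $\mathcal P$ by (3.1). Hence Lemma 3.3 shows that $W^*[0,i]$ is a $Q$-walk for every $i\in[t_l,t_l+\nu]$. By (3.7), $\tilde w(i,s_i)\ge(1-\eta)x_i$ for these $i$.

Let $j^-$ and $j^+$ be the times of the crossing having the smaller return $x^-$ and the larger return $x^+$. By (3.2), $\sigma j^-<\sigma j^+$. Consider the triple formed by $s_j$, the residue of $j$, and the number $\theta'$ of (3.5).

There are $i\in[t_l,t_l+\nu]$, a closed walk $C$ admitted in Step 3, and $m\ge0$ such that $W^*[i,j^+]=C^m$. If $j^+>t_l+\nu$, this follows from Lemma 3.3 and the minimality of $t_{l+1}$. Otherwise take $i=j^+$, $m=0$ and $C=W^*[j,j']$. As the rewards are nonnegative,

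$$y_m\ge C^m((1-\eta)x_i)\ge(1-\eta)x^+ .$$

By (3.5) the index $m$ is safe. So $\hat\jmath$ exists, and $\sigma\hat\jmath\le\sigma j^+$.

On the other hand, $\hat\jmath$ comes from an accepted index, so that $u^{\hat\jmath}(s_j)>\theta'\ge x^-$. Since $\hat\jmath\le N'$ and $\hat\jmath\equiv j^-\pmod p$, (3.2) forces $\sigma\hat\jmath>\sigma j^-$. Consequently $j\le\hat\jmath\le j'$. As $j'-j\le\nu$, the added interval $[\hat\jmath,\hat\jmath+2\nu]$ contains $[t_{l+1},t_{l+1}+\nu]$. This proves (3.8).

After $2n^2|\Theta|$ enlargements (3.8) holds with $l=R-1$, and $Q$ also contains $[N',N]$. By Lemma 3.3 the whole of $W^*$ is then a $Q$-walk. Hence $\tilde w(N,s)\ge(1-\eta)u^N(s)$.

We run this procedure for all $2n$ pairs $(p,\sigma)$ and keep the best result. A wrong pair does no harm, since it still yields an actual walk and a lower estimate of its value. Throughout, $|Q|$ is polynomial in $n$ and $|\Theta|$. The time bound follows from Lemma 3.1, since $k\le L$. □

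REMARK 2. Nonnegativity was used only to control rounding. With exact arithmetic at unit cost we may take $\eta=0$. The procedure then finds $u^N(s)$ and an optimal walk, for rational rewards of either sign, in $n^{O(\mu)}(L+\log N)^{O(1)}$ operations. We make no claim about exact solution on a Turing machine, where $u^N(s)$ may have exponentially many digits.

REMARK 3. If all accumulators are less than one, replacing $r$ by $r+(1-\beta)K$ and $d$ by $d+K$ adds $K$ to every value. A suitable $K=2^{O(L)}$ makes the data nonnegative, and all values are at most $2^{O(L)}$. Hence rewards of either sign can be treated with absolute error $2^{-b}$ in the time of Theorem 3.2.

## 4. Reward systems.

We now place the results in the classification of [6, §4]. All DPs in this section are finite, deterministic and stationary.

### 4.1. Additive, multiplicative, terminal, maximum and minimum DPs.

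Here the best walk of a given length between two states can be chosen independently of the incoming return, which is nonnegative in the multiplicative case. Its effect is described by one number. It is well known that repeated squaring of the resulting matrix gives $u^N$ in $O(n^3\log N)$ operations. The lower bounds of Section 2 do not concern these RSs.

### 4.2. Multiplicative additive DP.

Take the RS of [6, §4.8] with the identity translator, $d=0$ and positive rational weights $\rho$. The maps are $c\mapsto\rho(1+c)$, and the OF is

$$\rho_1+\rho_1\rho_2+\rho_1\rho_2\rho_3+\cdots+\rho_1\rho_2\cdots\rho_N. \tag{4.1}$$

PROPOSITION 4.1. *Parts* (i) *and* (iii) *of Theorem 2.2 hold for the OF* (4.1), *with weights not restricted to be less than one. Moreover, there are such DPs with at most $n$ states for which, at a suitable horizon and state, every optimal walk has turnpike length $n^{\Omega(\log n)}$.*

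PROOF. Multiply the rewards in Lemma 2.3 by $2\Lambda$. This multiplies all values by $2\Lambda$ and makes $r_e\ge1>\beta_e$. Put $\rho'=r_e-\beta_e$ and $\rho''=\beta_e/\rho'$. Then

$$r_e+\beta_ec=\rho'\big(1+\rho''(1+c)\big).$$

Replace $e$ by an arc of weight $\rho''$ followed by an arc of weight $\rho'$, and double the horizon. The walks ending at $s^*$ correspond one to one and have the same values. The proofs of Theorem 2.1 and of Theorem 2.2 (i), (iii) now apply, with $2\Lambda$ in place of $\Lambda$. □

Theorem 3.2 gives the corresponding upper bound $n^{O(\log n)}I^{O(1)}$ for (4.1).

### 4.3. Divided additive DP.

For the RS of [6, §4.10] with the constant translator 1, the OF is

$$1+\frac1{\rho_1}+\frac1{\rho_1\rho_2}+\cdots+\frac1{\rho_1\rho_2\cdots\rho_N}.$$

Apart from the first term this is (4.1) for the reciprocal weights. The conclusions of §4.2 therefore hold here as well.

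## 5. Examples.

EXAMPLE 1. Let $m=h=1$. The network $G_1(0)$ has $\alpha=-3/2$ and $\gamma=3$. A path from entry 0 is determined by its digit and its exit, and the four paths are as follows.

| digit | exit | $X$ | $Y$ | $\Delta$ |
|---|---|---|---|---|
| 0 | 0 | 0 | 0 | 0 |
| 1 | 0 | 1 | 1 | 0 |
| 0 | 1 | $-1/2$ | $1/2$ | $1/4$ |
| 1 | 1 | $1/2$ | $1/2$ | $1/4$ |

The first two are the regular paths. The last two fail to return to the number of their entry, and the term $(X_1-X_3)^2$ in (2.3) lifts them off the parabola.

EXAMPLE 2. The clock of §2.3 can be seen at a single state. Let the actions be $j\in[M]$, with $M\ge2$, each returning to that state. Let $d=0$, $N=M$ and

$$g_j(c)=c+1-\varepsilon\{2(M^2-j)c+j^2\},\qquad \varepsilon=1/(16000M^7).$$

This is (2.5) with $\Lambda=1$, $H=M^2$ and labels $(j,j^2)$. With $x$ stages remaining after the present one, the return is close to $x$, and $2xj-j^2$ is greatest at $j=x$. By the estimate in Lemma 2.3, the only optimal sequence of actions is $M-1,M-2,\dots,1,0$. Its turnpike length is $M=k$, so the factor $k$ in Corollary 3.1 cannot be omitted. The networks of §2.2 produce the same behavior with quasi-polynomially many paths in place of $M$ explicitly listed actions.
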